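\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{dfn}{Definition}
\newtheorem{lem}{Lemma}
\newtheorem{thm}{Theorem}

\newcommand{\alg}{\mathtt{ALG}}
\newcommand{\opt}{\mathtt{OPT}}
\newcommand{\drcr}{\mathtt{DRCR}}
\newcommand{\pip}{\mathtt{PIP}}
\newcommand{\pfa}{\mathtt{PFA}}
\newcommand{\rsr}{\mathtt{RSR}}
\newcommand{\CRsr}{\mathtt{CR}^*_{\mathtt{sr}}}
\newcommand{\CRos}{\mathtt{CR}^*_{\mathtt{os}}}
\newcommand{\by}{\boldsymbol{y}}
\newcommand{\bbz}{\mathbb{Z}}
\newcommand{\Yd}{Y^{\downarrow}}
\newcommand{\Nup}{N^{\uparrow}}

\title{A Short Proof of Optimality for Online Algorithms\\ with Uncertainty-Quantified Predictions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Sun, Huang, Christianson, Hajiesmaili, Wierman and Boutaba studied online algorithms that receive an interval containing a critical value of the input with probability at least $1-\delta$. Their main result is that, for ski rental and for online search, the solution of an infinite-dimensional optimization problem gives an algorithm with the best possible \emph{distributionally-robust competitive ratio}. We give a short, self-contained proof, which includes the existence of that solution. For ski rental, the proof rests on one pointwise rounding inequality, which also reduces the problem to a linear program of size $O(B)$, where $B$ is the buying cost. For online search, it rests on one integral identity from game-theoretic probability, which reduces the problem exactly to a convex program in two variables.
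\end{abstract}

\section{Introduction}

Predictions can help an online algorithm escape the pessimism of worst-case analysis~\cite{LV21,PSK18}, but the algorithm has to decide how far to trust them. Uncertainty quantification (UQ) informs this decision. In the model of Sun et al.~\cite{Sun24}, a prediction is an interval together with a lower bound on the probability that it is correct. An algorithm is judged by its distributionally-robust competitive ratio ($\drcr$), its worst expected ratio over the input distributions compatible with the prediction.

The main result of~\cite{Sun24}, stated there as Theorems~2 and~3, identifies $\drcr$-optimal algorithms for ski rental and online search. Each algorithm is defined by a minimizer of a program with infinitely many variables and constraints. Once a minimizer is granted, the verification in~\cite{Sun24} is brief, and most of the work lies in obtaining one. For ski rental this takes an iterated exchange argument. For online search a minimizer is assumed, and a further argument approximates it by discretization. This leads to the following question:
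\begin{center}
\textit{Can the optimal algorithms be obtained without manipulating the infinite programs?}
\end{center}
We show that they can. For each problem we exhibit a finite-dimensional family of algorithms that matches every online algorithm, and we minimize over that family.

\paragraph{One inequality for ski rental}
We cut the days into at most $B+1$ blocks, round the buying day down, and round the horizon up. A comparison of two deterministic costs (Lemma~\ref{lem:round}) then gives optimality, existence and the finite linear program together (Theorem~\ref{thm:sr}). It replaces the exchange step of~\cite[Lemma~1]{Sun24}, the three claims that justify this step, and its iteration in three cases. It also covers algorithms that may never buy.

\paragraph{One identity for online search}
The amount of resource needed to secure a profit curve is a weighted area under that curve (Lemma~\ref{lem:plan}). A pair of consistency and robustness values is therefore achievable exactly when one explicit integral is at most $1$. This gives optimality, existence and a formula for the algorithm together (Theorem~\ref{thm:os}). The approximating program of~\cite[Lemma~2]{Sun24} and its error analysis are no longer needed. Our lower bound uses finite price sequences in place of continuous price paths, and it applies directly to randomized algorithms.

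\subsection{Related Literature}

\paragraph{Ski rental with predictions}
Wei and Zhang~\cite{WZ20} used linear programming to determine the optimal trade-off between consistency and robustness. The interval model, the decomposition~\eqref{eq:drcr}, and the set of buying days onto which we round are due to Sun et al.~\cite{Sun24}. Li, Christianson and Li~\cite{LCL25} use the corresponding set for point predictions. Yoshinaga and Kawase~\cite{YK26} extend the ski rental theorem to nested intervals. They first exclude algorithms that may never buy, then identify the optimum with an infinite program, and then reduce that program to a finite one. For a single interval, rounding the horizon along with the decision lets us do all three at once.

\paragraph{One-way trading and capital calibrators}
Viewing fractional selling as a mixture of reservation prices, and testing it on prices that rise and then crash, goes back to El-Yaniv et al.~\cite{EFKT01}. Explicit Pareto-optimal algorithms for point predictions appear in~\cite{Sun21}. Angelopoulos et al.~\cite{ADEL24} decide whether a step profile of ratios is achievable by building a threshold function one interval at a time. Our integral condition is essentially their test for a profile with three steps, written as one formula. The technique behind it belongs to Dawid et al.~\cite[Theorem~1 and Lemma~1]{Dawid11}, who characterize capital calibrators by the condition $\int_1^\infty F(y)y^{-2}\,dy\le1$. The identity~\eqref{eq:area}, its inversion, and the use of a grid to prove necessity are adapted from their work. Our contribution here is to use them to solve the program of~\cite{Sun24}. We prove everything we need from these sources.

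\section{Online Algorithms with Interval Predictions}

Each instance $I$ has a critical value $V$. For a possibly randomized online algorithm $A$, let $\alg(A,I)$ be its expected cost or profit, and let $\opt(I)$ be the offline optimum. The \emph{ratio} of $A$ on $I$ is $\alg/\opt$ for costs and $\opt/\alg$ for profits.

\subsection{The Distributionally-Robust Competitive Ratio}

\begin{dfn}[\cite{Sun24}]
A probabilistic interval prediction $\pip(\ell,u;\delta)$, with $\ell\le u$ and $\delta\in[0,1]$, asserts that $\mathbb{P}(V\in[\ell,u])\ge1-\delta$. The value $\drcr(A)$ is the supremum of the expected ratio of $A$ over all instance distributions satisfying this assertion.
\end{dfn}

The \emph{consistency} $\eta(A)$ is the supremum of the ratio over instances with $V\in[\ell,u]$, and the \emph{robustness} $\gamma(A)$ is its supremum over all instances. With the convention $0\cdot\infty=0$,
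\begin{equation}\label{eq:drcr}
\drcr(A)=(1-\delta)\,\eta(A)+\delta\,\gamma(A).
\end{equation}
Here ``$\le$'' holds because $\eta(A)\le\gamma(A)$. For ``$\ge$'', put masses $1-\delta$ and $\delta$ on instances approaching the two suprema.

\subsection{The Ancillary Optimization Problem}

In~\cite{Sun24}, each algorithm parameter $w$ has a ratio $r_w(V)$ on a hard instance with critical value $V$. The ancillary problem minimizes $(1-\delta)\eta+\delta\gamma$ over $(w,\eta,\gamma)$, subject to $r_w\le\eta$ on $[\ell,u]$ and $r_w\le\gamma$ everywhere. After eliminating $\eta$ and $\gamma$, it reads
\begin{equation}\label{eq:anc}
\inf_w D(r_w),\qquad\text{where}\quad D(r):=(1-\delta)\sup_{V\in[\ell,u]}r(V)+\delta\sup_V r(V).
\end{equation}

\section{Ski Rental with Interval Predictions}

\paragraph{Problem statement}
Skis cost $1$ per day to rent and $B\in\bbz^+$ to buy. The critical value is the unknown horizon $N\in\bbz^+$, the offline cost is $\min\{N,B\}$, and $\ell,u\in\bbz^+$. Since the player only learns that the season continues, an online algorithm is a random buying day $Y\in\bbz^+\cup\{\infty\}$. Its cost and ratio are
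\[
c(Y,N)=\begin{cases}N&N<Y,\\ Y-1+B&N\ge Y,\end{cases}
\qquad\qquad
r_Y(N)=\frac{\mathbb{E}\,c(Y,N)}{\min\{N,B\}},
\]
and by~\eqref{eq:drcr} its $\drcr$ is $D(r_Y)$.

\subsection{The Optimal Randomized Algorithm by Rounding}

For a distribution $\by$ on $\bbz^+$, the algorithm $\rsr(\by)$ draws $Y$ from $\by$. Let $\CRsr$ be the value of~\eqref{eq:anc} over these distributions.

\begin{thm}[{\cite[Theorem~2 and Lemma~1]{Sun24}}]\label{thm:sr}
For every $\pip(\ell,u;\delta)$, the value $\CRsr$ is attained. Every minimizer $\by^*$ satisfies $\drcr(\rsr(\by^*))=\CRsr$, and no online algorithm has a smaller $\drcr$. A minimizer is given by a linear program with $O(B)$ variables and constraints.
\end{thm}

Put $k=\max\{u,B-1\}$ and cut the days into the blocks
\[
\{1\},\ \dots,\ \{B-1\},\qquad \{B,\dots,k\},\qquad \{k+1,k+2,\dots,\infty\},
\]
omitting $\{B,\dots,k\}$ if $u<B$. Let $\Yd$ be the first day of the block of $Y$. Let $\Nup$ be the last day of the block of $N$, except that $\Nup=k+B$ in the final block. The map $N\mapsto\Nup$ preserves $\min\{N,B\}$ and sends $\{\ell,\dots,u\}$ into itself.

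\begin{lem}\label{lem:round}
For all $Y\in\bbz^+\cup\{\infty\}$ and $N\in\bbz^+$, we have $c(\Yd,N)\le c(Y,\Nup)$.
\end{lem}

\begin{proof}
If $N<\Yd$, then $N$ lies in an earlier block than $Y$, and the inequality reads $N\le\Nup$. Otherwise the left side is $\Yd-1+B$, and the right side is $Y-1+B$ unless $\Nup<Y$. But $\Yd\le N$ and $\Nup<Y$ force $N$ and $Y$ into the final block, and then both sides equal $k+B$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sr}]
Taking expectations in Lemma~\ref{lem:round} gives $r_{\Yd}(N)\le r_Y(\Nup)$. Hence, for every online algorithm $Y$,
\begin{equation}\label{eq:sandwich}
D(r_{\Yd})\ \le\ D\bigl(N\mapsto r_Y(\Nup)\bigr)\ \le\ D(r_Y).
\end{equation}
If $Y$ is supported on the first days of the blocks, then $\Yd=Y$ and the three terms agree. Minimizing the middle term over such $Y$ is a feasible, bounded linear program involving at most $B+1$ buying days and $B+1$ horizons, so it has a solution. By~\eqref{eq:sandwich}, this solution minimizes $D(r_Y)$, which is the $\drcr$, over all online algorithms. It is a distribution on $\bbz^+$, so its value is $\CRsr$, and every other minimizer has the same $\drcr$.
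\end{proof}

The deterministic warm-up theorem of~\cite{Sun24} is independent of Theorem~\ref{thm:sr}. It also has a short proof, which we give in Appendix~\ref{app:det}.

\section{Online Search with Interval Predictions}

\paragraph{Problem statement}
A seller holds one divisible unit and sees prices $v_1,\dots,v_N\in[m,M]$ one at a time, where $0<m<M$ and $N$ is unknown. Any part of the stock may be sold at the current price, and whatever remains at the end is sold at $v_N$. The critical value is $V=\max_n v_n$, which is also the offline profit, and $m\le\ell\le u\le M$.

\subsection{The Optimal Protection Function from an Integral Identity}

A \emph{plan} is a measure $\mu$ on $(m,M]$ of total mass $|\mu|\le1$. Its protection function is $G(v)=\mu((m,v])$. At each step before the last, the algorithm $\pfa(G)$ sells $[G(v_n)-G(\hat v)]^+$, where $\hat v$ is the highest earlier price (initially $m$). For $v\ge m$, define
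\[
R_\mu(v)=m+\int_{(m,v]}(p-m)\,\mu(dp),
\]
which is constant for $v\ge M$. This is the profit that~\cite{Sun24} assigns to the path that rises continuously to $v$ and then drops to $m$. Let $\CRos$ be the value of~\eqref{eq:anc} over all plans, with $r_\mu(V)=V/R_\mu(V)$ for $V\in[m,M]$.

The program in~\cite{Sun24} is written for plans with a density $q=G'$. We show that this restriction does not change its value. However, $G$ must be allowed to jump if a minimizer is always to exist. For example, when $\delta=0$ and $\ell=u>m$, a unit atom at $\ell$ has value $1$, while every density has $R_\mu(\ell)<\ell$.

\begin{thm}[{\cite[Theorem~3]{Sun24}}, with existence]\label{thm:os}
For every $\pip(\ell,u;\delta)$, the value $\CRos$ is attained, and it equals the infimum over plans with a density. The protection function $G^*$ of any minimizer satisfies $\drcr(\pfa(G^*))=\CRos$, and no online algorithm, deterministic or randomized, has a smaller $\drcr$.
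\end{thm}

\begin{lem}\label{lem:plan}
For every plan $\mu$, the algorithm $\pfa(G)$ earns at least $R_\mu(V)$ on every instance with maximum price $V$. Moreover, every $\sigma$-finite measure $\mu$ on $(m,M]$ satisfies
\begin{equation}\label{eq:area}
|\mu|=\int_m^\infty\frac{R_\mu(v)-m}{(v-m)^2}\,dv .
\end{equation}
\end{lem}

\begin{proof}
For each $p\le V$, the algorithm sells the portion $\mu(dp)$ at the first price that is at least $p$, and the rest of the stock fetches at least $m$ per unit. The identity follows from Tonelli's theorem, because $\int_p^\infty(p-m)(v-m)^{-2}\,dv=1$.
\end{proof}

\paragraph{The target profit curve.}
For $1\le\eta\le\gamma$ and $v\ge m$, define
\[
f(v)=\max\Bigl\{m,\ \frac{\min\{v,M\}}{\gamma},\ \mathbf{1}_{\{v\ge\ell\}}\frac{\min\{v,u\}}{\eta}\Bigr\},
\qquad
\Phi(\eta,\gamma)=\int_m^\infty\frac{f(v)-m}{(v-m)^2}\,dv .
\]
The function $f$ is nondecreasing and right-continuous, is constant from $M$ on, and has $f(m)=m$. So the measure
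\[
\mu_{\eta,\gamma}(dp)=\frac{df(p)}{p-m}\qquad\text{on }(m,M]
\]
has $R_{\mu_{\eta,\gamma}}=f$, and by~\eqref{eq:area} its mass is $\Phi(\eta,\gamma)$. If $\Phi(\eta,\gamma)\le1$, it is therefore a plan whose ratio is at most $\eta$ on $[\ell,u]$ and at most $\gamma$ on $[m,M]$. The same condition is necessary.

\begin{lem}\label{lem:budget}
If an online algorithm has consistency $\eta$ and robustness $\gamma$, then $\Phi(\eta,\gamma)\le1$.
\end{lem}

\begin{proof}
Take a finite grid in $[m,M]$ that contains $m,\ell,u,M$ and has gaps at most $\epsilon$. For a grid point $p$, let the instance $I_p$ list the grid points up to $p$ in increasing order and then end with $m$. Let the plan $\mu$ put on each grid point above $m$ the expected amount sold at that price on $I_M$. Since the algorithm is online, its expected profit on $I_p$ is $R_\mu(p)$.

The guarantees on $I_p$ and $I_{\min\{p,u\}}$, with the monotonicity of $R_\mu$, give $R_\mu(p)\ge f(p)$. Rounding any $v\ge m$ down to the grid lowers $f(v)$ by at most $\epsilon$, because $f$ is $1$-Lipschitz on each of $[m,\ell)$ and $[\ell,M]$ and is constant afterwards. Hence $R_\mu\ge\max\{m,f-\epsilon\}$ everywhere, and~\eqref{eq:area} gives
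\[
\int_m^\infty\frac{[f(v)-m-\epsilon]^+}{(v-m)^2}\,dv\ \le\ |\mu|\ \le\ 1 .
\]
Let $\epsilon\downarrow0$ and apply monotone convergence.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:os}]
Consider
\begin{equation}\label{eq:two}
\kappa=\min\bigl\{(1-\delta)\eta+\delta\gamma\ :\ 1\le\eta\le\gamma\le M/m,\ \ \Phi(\eta,\gamma)\le1\bigr\}.
\end{equation}
Every algorithm $A$ earns at least $m$, so $(\eta(A),\gamma(A))$ is feasible by Lemma~\ref{lem:budget}. Each $f(v)$ is continuous in $(\eta,\gamma)$, so the feasible set is closed by Fatou's lemma. The minimum is thus attained at some $(\eta^*,\gamma^*)$. With $\mu^*=\mu_{\eta^*,\gamma^*}$, equation~\eqref{eq:drcr} and Lemma~\ref{lem:plan} give
\[
\kappa\ \le\ \inf_A\drcr(A)\ \le\ \CRos\ \le\ D(r_{\mu^*})\ \le\ \kappa .
\]
So equality holds throughout, and $\mu^*$ is a minimizer. For any minimizer, Lemma~\ref{lem:plan} gives $\drcr(\pfa(G^*))\le\CRos$, which must then be an equality.

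Finally, spread the mass of $\mu^*$ at each $p$ uniformly over $[p-\epsilon(p-m),\,p]$, where $0<\epsilon<1$. The resulting plan has a density, and its profit curve is at least $(1-\epsilon)R_{\mu^*}$. Its value is at most $\CRos/(1-\epsilon)$, so the infimum over densities is also $\CRos$.
\end{proof}

Each $f(v)$ is a maximum of convex functions of $(\eta,\gamma)$, so~\eqref{eq:two} is a convex program in two variables. Appendix~\ref{app:formula} writes its constraint and the resulting protection function in elementary terms.

\section{Concluding Remarks}

Both optimality theorems of~\cite{Sun24} follow from comparing an arbitrary algorithm directly with a small explicit family. For ski rental the family consists of the distributions on at most $B+1$ days, and for online search it consists of the plans $\mu_{\eta,\gamma}$. Neither comparison depends on $\delta$, which enters only in the final minimization. We have not addressed the separate regret bounds of~\cite{Sun24} for learning across multiple instances.

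\appendix

\section{Supplementary Result for Ski Rental: The Deterministic Algorithm}\label{app:det}

In the warm-up of~\cite{Sun24}, time is continuous and $\ell=u=P>0$. Buying at time $Y\in[0,\infty]$ costs $N$ if $N\le Y$, and $Y+B$ otherwise. Thus $Y=P$ means buying just after $P$, which appears in~\cite{Sun24} as the limit $Y\downarrow P$. Put
\[
\bigl(\lambda_\delta,\chi(\delta)\bigr)=
\begin{cases}
\bigl(\sqrt{\delta/(1-\delta)},\ 1+2\sqrt{\delta(1-\delta)}\bigr)&\delta\le1/2,\\
(1,\ 2)&\delta>1/2.
\end{cases}
\]

\begin{thm}[{\cite[Theorem~1]{Sun24}}]
If $P<B$, the optimal deterministic $\drcr$ is $1+\delta$, attained by $Y=B$. If $P\ge B$, it is $\min\{\chi(\delta),\delta+P/B\}$, attained by $Y=\lambda_\delta B$ when $\chi(\delta)\le\delta+P/B$ and by $Y=P$ otherwise. The first alternative always holds when $P>\frac{1+\sqrt5}{2}B$.
\end{thm}

\begin{proof}
Write $Y=\lambda B$. The robustness is $1+\max\{\lambda,1/\lambda\}\ge2$, approached as $N\downarrow Y$ (or as $N\to\infty$ if $Y=\infty$). Hence every $\drcr$ is at least $1+\delta$, and $Y=B$ attains this when $P<B$. For $P\ge B$, equation~\eqref{eq:drcr} gives
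\[
\drcr=\begin{cases}
1+(1-\delta)\lambda+\delta\max\{\lambda,1/\lambda\}&Y<P,\\
(1-\delta)P/B+\delta(1+\lambda)&Y\ge P.
\end{cases}
\]
The minimum of the first expression over all $\lambda\ge0$ is $\chi(\delta)$, at $\lambda_\delta$. The minimum of the second over $Y\ge P$ is $\delta+P/B$, at $Y=P$. We have $\lambda_\delta B<P$ unless $P=B$ and $\lambda_\delta=1$. In that case the two buying times coincide and have value $1+\delta\le\chi(\delta)$, as claimed.

It remains to show $\chi(\delta)-\delta\le\frac{1+\sqrt5}{2}$. For $\delta>1/2$ the left side is below $3/2$. For $\delta\le1/2$ it is the quadratic form of $\left(\begin{smallmatrix}1&1\\1&0\end{smallmatrix}\right)$ at the unit vector $(\sqrt{1-\delta},\sqrt\delta)$, and the largest eigenvalue of this matrix is $\frac{1+\sqrt5}{2}$.
\end{proof}

\section{Supplementary Result for Online Search: An Explicit Formula}\label{app:formula}

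The function $f$ equals $\max\{m,v/\gamma\}$ on $[m,\ell)$, equals $\max\{m,v/\eta\}$ on $[\ell,u]$, and equals $\max\{m,u/\eta,v/\gamma\}$ on $[u,M]$. Let $L(a,b)=\int_a^b dp/(p-m)=\ln\frac{b-m}{a-m}\in(0,\infty]$ for $m\le a<b$, and let $L(a,b)=0$ for $a\ge b$. Integrating $df(p)/(p-m)$ shows that, for $v\in[m,M]$,
\begin{align*}
G_{\eta,\gamma}(v):=\mu_{\eta,\gamma}((m,v])
={}&\frac1\gamma L\bigl(\gamma m,\min\{v,\ell\}\bigr)
+\mathbf{1}_{\{v\ge\ell\}}\frac{\max\{m,\ell/\eta\}-\max\{m,\ell/\gamma\}}{\ell-m}\\
&+\frac1\eta L\bigl(\max\{\ell,\eta m\},\min\{v,u\}\bigr)
+\frac1\gamma L\bigl(\gamma\max\{m,u/\eta\},v\bigr),
\end{align*}
where the jump term is omitted if $\ell=m$. The constraint in~\eqref{eq:two} is $G_{\eta,\gamma}(M)\le1$, and $\pfa(G_{\eta^*,\gamma^*})$ is an optimal algorithm. For $\eta=\gamma=\alpha$, the formula reduces to $\frac1\alpha L(\alpha m,v)$, the protection function for the classical problem without predictions~\cite{EFKT01}.

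\end{document}
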